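# Conditional validity of probabilistic prediction in location–scale models with unknown bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally weighted predictive systems rescale residuals to suit each test object, yet their validity guarantees average over test objects. This paper studies validity at a given object in the model $Y=\mu(X)+\sqrt{v(X)}\,\zeta$. Bounds on $\mu$, $v$, $1/v$ and $\zeta$ are known, and the noise law is otherwise unknown. We construct a randomized predictive system whose conditional calibration error is controlled by the bias of its regressors. For $s$-smooth $\mu$ and $v$ in dimension $d$, a bounded noise density and an object density bounded above and below, the smallest calibration error compatible with accuracy $\varepsilon$ is $(n\varepsilon^2)^{-s/d}$ up to logarithms. This holds from near the minimax accuracy up to $\varepsilon=1/8$. A consistent system can therefore be conditionally valid at nearly the noiseless interpolation rate $n^{-s/d}$. If $\mu$ and $v$ are linear in $p$ features and the design is well conditioned, the calibration error is smaller than every power of $n$, even for $p$ within a polylogarithmic factor of $n$. For fixed $p$, a jackknife construction gives randomized intervals with exactly the nominal conditional coverage, which converge to the oracle interval when the noise is continuous.

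**Keywords** Probabilistic prediction · Predictive system · Conditional validity · Heteroscedastic regression · Minimax rate

## Introduction

A predictive distribution is valid if its value at the true label is uniformly distributed. Conformal predictive systems have this property on average over the test object [18]. Wang et al. [19] proposed the locally weighted jackknife predictive system (LW-JPS), which estimates a mean and a variance function and pools the standardized leave-one-out residuals. They proved its asymptotic validity in a location–scale model with bounded noise and uniformly consistent regressors. That guarantee also averages over the test object, so it does not show what the local weights achieve. Their purpose is to make the prediction right for the object at hand.

Without a model, useful validity at each object is impossible [1, 9, 17]. One can instead obtain guarantees for a finite-dimensional class of averages over objects [6]. In the location–scale model, normalized conformal prediction is conditionally valid if the true mean and variance are used [5]. With estimated models, asymptotic conditional validity follows from consistency [3, 20]. Such plug-in arguments bound the calibration error by the estimation error, whose minimax order for $s$-smooth functions is $n^{-s/(2s+d)}$; see [14] for distributional regression.

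Some methods avoid the estimation error in special settings. Ranking the test label among nearby labels [9] treats the conditional law as locally constant, and so does not exploit higher smoothness. Bootstrap calibration [2] gives higher-order accuracy in smooth parametric models. Exact permutation inference for fixed designs [10] needs exchangeable errors, which an unknown variance function rules out.

This paper determines how well conditional validity can be achieved when the mean, the variance and the noise law are all unknown. All results assume the bounded location–scale model (Assumption 1) and use randomization. The contributions are the following.

- We propose the locally weighted pivotal predictive system (LW-PPS). If the noise density is bounded and the regression errors are below a small constant, its calibration error at each object is at most a constant times the *bias* of the regressors, plus a negligible term (Theorem 1).
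- For linear mean and variance functions and well-conditioned designs, its calibration error is smaller than every power of $n$, uniformly over noise laws and in nearly proportional dimension (Theorem 2).
- For Hölder classes of every smoothness, with bounded noise density and a regular design, we find the optimal trade-off between accuracy and conditional calibration up to logarithms (Theorem 3).
- For linear models of fixed dimension, we construct intervals with exact conditional coverage that are consistent for continuous noise (Theorem 4).

Several tools are borrowed. Evaluating Taylor expansions at independent estimates is a known way to remove bias [8], and its symmetric version is the polar form of spline theory [15]. Sampling from a target law through a signed kernel appears in [12]. Products of cross-fitted residuals are used in [7, 13]. Building exact tests from unbiased estimators of zero is classical [11], and our lower bound adapts the bias–variance argument of [4]. The new steps are to make the residuals pivotal without knowing the noise law, to pool them by a monotone polar form, and to obtain exactness by leaving one replicate out.

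"Conditional validity and locally weighted pivotal predictive system" defines the criteria and the algorithm. "Finite-sample analysis of conditional validity" contains the theorems and proofs. "Conclusion" states the limitations.

## Conditional validity and locally weighted pivotal predictive system

The training objects are $x_1,\dots,x_n$, the test object is $x_0$, and the labels are $Y_0,\dots,Y_n$. Except in Theorem 3, all objects are fixed, so every probability is conditional on them. For vectors, $|\cdot|$ is the maximum norm. The positive constants $c,C$ may change between occurrences. They depend only on the constants $M,L,s,d$ of the statement concerned.

### Randomized predictive system and conditional validity

**Definition 1** A *randomized predictive system* (RPS) computes a function $Q:\mathbb R\times[0,1]\to[0,1]$ from the training data, the test object and an independent random seed. The function is nondecreasing in both arguments, with $Q(-\infty,0)=0$ and $Q(\infty,1)=1$.

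Let $T$ be uniform on $[0,1]$ and independent of everything else. The conditional calibration error and the accuracy are

$$
\mathrm{Cal}=\sup_{0<\eta<1}\big|P\{Q(Y_0,T)\le\eta\}-\eta\big|,\qquad
\mathrm{Err}=\Big(E\sup_y|Q(y,T)-P\{Y_0\le y\}|^2\Big)^{1/2}. \tag{1}
$$

As in [1, 9, 17], the probability includes the training labels. Every interval $\{y:\eta_1<Q(y,T)\le\eta_2\}$ has conditional coverage within $2\,\mathrm{Cal}$ of $\eta_2-\eta_1$. Both criteria are needed, since the useless system $Q(y,t)=t$ has $\mathrm{Cal}=0$.

### Polar densities

Let $\kappa(x)=\frac2\pi(1+x^2)^{-2}$, a density with mean 0 and variance 1, and let $K$ be its distribution function. We use two families of densities:

$$
f_w(z\mid m,v)=\frac1{w^2\sqrt v}\,\kappa\Big(\frac{z_1-m}{w\sqrt v}\Big)\kappa\Big(\frac{z_2-\log\sqrt v}{w}\Big),\qquad
g_W(z\mid\theta)=\frac1W\kappa\Big(\frac{z-\theta}{W}\Big). \tag{2}
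$$

If $z$ were drawn from $f_w(\cdot\mid\mu(x),v(x))$, the residual $(Y-z_1)e^{-z_2}$ would have the same law at every $x$. The following construction imitates such a draw using only estimates.

For a smooth function $\varphi$, a centre $c$ and points $\theta_1,\dots,\theta_k$, put

$$
B_c\varphi(\theta_1,\dots,\theta_k)=\sum_{j=0}^k\frac1{j!}\binom kj^{-1}\sum_{\substack{S\subseteq\{1,\dots,k\}\\|S|=j}}D^j\varphi(c)\big[(\theta_i-c)_{i\in S}\big]. \tag{3}
$$

For fixed $c$, this is affine in each $\theta_i$.

**Definition 2** The *polar density* of a family $f$ at $\theta_1,\dots,\theta_k$ is
$$\hat f(z)=B_{\bar\theta}[f(z\mid\cdot)](\theta_1,\dots,\theta_k),$$
where $\bar\theta$ is the average of the points.

Lemma 2 shows that this is a probability density whenever the algorithms below use it.

### Locally weighted pivotal predictive system

The system uses any regression routine that estimates $\theta(x)=(\mu(x),v(x))$ from one fold of data. Its parameters are an integer $k$ and an error level $\tau$. The constants $A$ and $A'$ depend only on the bound $M$ of Assumption 1. They are fixed in Lemma 1 and in the proof of Theorem 1. Put
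$$w=16A\tau,\qquad N=\Big\lfloor\frac{n}{(k+1)(k+2)}\Big\rfloor.$$

**Algorithm 1** Pivotal standardization

**Input:** $k$ folds and an object $x$.
**Output:** A location $\tilde\mu(x)$ and a scale $\tilde\sigma(x)$.

1. Compute one estimate of $\theta(x)$ from each fold.
2. If the estimates have diameter at most $2\tau$ and variance coordinates at least $1/(2M)$, draw $z$ from the polar density of $f_w$ at these estimates. Otherwise set $z=(0,0)$.
3. **return** $\tilde\mu(x)=z_1$ and $\tilde\sigma(x)=e^{z_2}$.

Let $H_W$ be the distribution function of $V+W\xi$, where $V$ is uniform on $[0,1]$ and $\xi\sim\kappa$ is independent of $V$.

**Algorithm 2** Locally weighted pivotal predictive system (LW-PPS)

**Input:** Training data and test object $x_0$.
**Output:** Predictive distribution for $Y_0$.

1. Without using the labels, form disjoint groups $0,\dots,k+1$. Each has $k$ fitting folds and one calibration fold, all of size $N$.
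2. For $r=1,\dots,k+1$, run Algorithm 1 at each calibration object of group $r$, using that group's fitting folds and a fresh draw each time. Let $\hat G_r$ be the empirical distribution function of the residuals $U_i=(Y_i-\tilde\mu(x_i))/\tilde\sigma(x_i)$.
3. Let $\hat\omega$ be the largest mass that $\hat G_{k+1}$ gives to a closed interval of length $w$. Put $\Delta=A'(\hat\omega+\sqrt{k/N})$ and $W=128\Delta$. If two of $\hat G_1,\dots,\hat G_k$ differ by more than $\Delta$ in supremum norm, replace them all by $\hat G_1$.
4. Let $S(u,t)$ be the $t$-quantile of the polar density of $g_W$ at $\hat G_1(u),\dots,\hat G_k(u)$, with $S(u,0)=-\infty$ and $S(u,1)=\infty$.
5. Run Algorithm 1 at $x_0$ with group 0, and **return**
$$Q(y,t)=H_W\Big(S\Big(\frac{y-\tilde\mu(x_0)}{\tilde\sigma(x_0)},t\Big)\Big).$$

Residuals in one group share the same fits, so they are not exchangeable with the test residual. Step 4 needs only that their marginal laws nearly agree.

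## Finite-sample analysis of conditional validity

### Definitions, assumptions and conditions

**Assumption 1** For a known $M\ge3$,
$$Y_i=\mu(x_i)+\sqrt{v(x_i)}\,\zeta_i,\qquad |\mu|\le M,\qquad 1/M\le v\le M.$$
The $\zeta_i$ are independent, with a common distribution function $F$, mean 0, variance 1 and $|\zeta_i|\le M$.

This is the model of [19] with known bounds, except that $F$ need not be continuous. Let $\omega_F(u)$ be the supremum of the $F$-masses of closed intervals of length $u$. If $F$ has a density bounded by $M$, then $\omega_F(u)\le Mu$.

**Condition 1.** For every fitting fold and every object $x$, the estimate $\hat\theta(x)$ uses only the labels of that fold, and
$$|E\hat\theta(x)-\theta(x)|\le\beta,\qquad \big(E|\hat\theta(x)-\theta(x)|^k\big)^{1/k}\le\tau/2.$$

For least squares with features $\phi(x)\in\mathbb R^p$, we divide each fold into three parts of size $N'=\lfloor N/3\rfloor$ and use the following condition.

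**Condition 2.** There is a positive definite $\Sigma$ with $\phi(x)^\top\Sigma^{-1}\phi(x)\le Lp$ for all objects $x$. On each part $I$, the matrix $\hat\Sigma_I=\frac1{N'}\sum_{i\in I}\phi(x_i)\phi(x_i)^\top$ satisfies $\Sigma/2\preceq\hat\Sigma_I\preceq2\Sigma$.

Suppose that the training objects are i.i.d., that $\Sigma=E\phi\phi^\top$, and that the first bound always holds. The matrix Chernoff inequality [16, Theorem 1.1] then shows that a given part violates the second bound with probability at most

$$2p\exp\{-N'/(8Lp)\}. \tag{4}$$

### Conditional validity of LW-PPS

We first show that both families in (2) satisfy

$$|D_\theta^jf(z\mid\theta)[h_1,\dots,h_j]|\le j!\,a^j|h_1|\cdots|h_j|\,f(z\mid\theta)\quad\text{for all }z\text{ and }j\ge1. \tag{5}$$

**Lemma 1** *The family $g_W$ satisfies (5) with $a=16/W$. There is $A=A(M)\ge M$ such that, for $w\le1$, the family $f_w$ satisfies (5) on $\{v\ge1/(2M)\}$ with $a=A/w$.*

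*Proof* Let $x$ be real and $u$ complex, with $|u|\le\frac14\sqrt{1+x^2}$. Then $|x+u\pm i|\ge\frac34\sqrt{1+x^2}$, so $|\kappa(x+u)|\le4\kappa(x)$. Cauchy's estimate on a disc of radius $W/4$ proves the first claim.

For $f_w$, move $m$ and $v$ by complex amounts of modulus at most $cw$. If $c=c(M)$ is small, each argument $x$ of $\kappa$ moves by at most $\frac14\sqrt{1+x^2}$, and the modulus of the prefactor at most doubles. Thus $|f_w|$ grows by a factor of at most 32. Cauchy's estimate bounds each partial derivative of order $j$ by $32\,j!\,(cw)^{-j}f_w$. The left side of (5) has $2^j$ terms, so $A=\max(M,64/c)$ suffices. ∎

**Lemma 2** *Let (5) hold on a compact convex set $D$ of diameter at most $\Delta$, where $a\Delta\le1/8$. Let $\hat f$ be the polar density at $\theta_1,\dots,\theta_k\in D$, and let $\theta^*\in D$.*

*(i) The function $\hat f$ is a positive probability density, and $\hat f\le2f(\cdot\mid\theta^*)$.*

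*(ii) If the $\theta_i$ are independent random points of $D$ with $|E\theta_i-\theta^*|\le b$, then*
$$|E\hat f(z)-f(z\mid\theta^*)|\le(2ab+2^{-k})f(z\mid\theta^*).$$

*(iii) For the family $g_W$, every quantile of $\hat f$ is nondecreasing in $(\theta_1,\dots,\theta_k)$, in the coordinatewise order, on the set $\{\max_i\theta_i-\min_i\theta_i\le\Delta\}$.*

*Proof* (i) The case $j=1$ of (5) gives $f(z\mid\theta)\le e^{1/8}f(z\mid\theta^*)$ on $D$. The terms of (3) with $j\ge1$ have total modulus at most $\sum_{j\ge1}8^{-j}f(z\mid\bar\theta)=\frac17f(z\mid\bar\theta)$. Each of them integrates to zero, by differentiation under the integral. Since $\frac87e^{1/8}<2$, the claim follows.

(ii) Differentiate (3) with respect to $c$ in a direction $h$. The $j$th term contributes $E_j-E_{j-1}$, where $E_{-1}=0$ and
$$E_j=\frac1{j!}\binom kj^{-1}\sum_{|S|=j}D^{j+1}\varphi(c)[h,(\theta_i-c)_{i\in S}].$$
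The sum telescopes, so

$$\partial_hB_c\varphi=\frac1{k!}D^{k+1}\varphi(c)[h,\theta_1-c,\dots,\theta_k-c]. \tag{6}$$

Moving the centre from $\bar\theta$ to $\theta^*$ therefore changes $\hat f(z)$ by at most
$$(k+1)8^{-k-1}e^{1/8}f(z\mid\theta^*)\le2^{-k}f(z\mid\theta^*).$$
With centre $\theta^*$, independence shows that the expectation of (3) is its value at $E\theta_1,\dots,E\theta_k$. We may assume $b\le\Delta$. That value differs from $f(z\mid\theta^*)$ by at most $\sum_{j\ge1}(ab)^jf(z\mid\theta^*)\le2ab\,f(z\mid\theta^*)$.

(iii) The distribution function of $\hat f$ at $z$ is $B_{\bar\theta}\varphi$, where $\varphi(\theta)=K((z-\theta)/W)$ and $\varphi'=-g_W(z\mid\cdot)$. Write $g=g_W(z\mid\bar\theta)$ and differentiate in $\theta_i$.

With the centre held fixed, the term $j=1$ contributes $-g/k$. A term $j\ge2$ contributes at most $8^{1-j}g/k$ in modulus. By (6), the motion of the centre contributes at most $8^{-k}g/k$. The derivative is thus at most $-(1-\frac17-\frac18)g/k<0$. The set in (iii) is convex, so integration along a segment finishes the proof. ∎

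**Theorem 1** *Let Assumption 1 and Condition 1 hold, with $2\log_2n\le k\le N$ and $\beta\le\tau\le1/(16A)$. If $A'=A'(M)$ is large enough, LW-PPS is an RPS and*

$$\mathrm{Cal}\le C\Big(\beta\,\frac{\omega_F(\tau)}{\tau}+n2^{-k}\Big),\qquad \mathrm{Err}\le C\Big(\omega_F(\tau)+\sqrt{k/N}\Big).$$

*In particular, if $F$ has a density bounded by $M$, then $\mathrm{Cal}\le C(\beta+n2^{-k})$.*

*Proof* In both algorithms, the product of $a$ and the permitted diameter is $1/8$. By Lemma 2, the algorithms are well defined and $Q$ is an RPS. Write $\omega=\omega_F(w)$ and $\nu=\sqrt{k/N}$. An interval of length $\ell$ has $F$-mass at most $(1+\ell/w)\omega$. The same covering argument gives $\omega\le C\omega_F(\tau)$.

*Step 1: the residuals have almost the same law.* For the analysis, replace an estimate by $\theta(x)$ whenever its error exceeds $\tau$. At most $n$ estimates are used. By Markov's inequality, the replacement changes the output with probability at most $n2^{-k}$, and the new biases are at most $\beta+\tau2^{-k}$. The test in Algorithm 1 now always succeeds.

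For a calibration or test object $x$, put
$$\xi_1=\frac{\tilde\mu(x)-\mu(x)}{w\sqrt{v(x)}},\qquad \xi_2=\frac1w\log\frac{\tilde\sigma(x)}{\sqrt{v(x)}}.$$
Its residual is $U=(\zeta-w\xi_1)e^{-w\xi_2}$, where $\zeta$ is independent of $\xi=(\xi_1,\xi_2)$. We claim that

$$\sup_u|F(w\xi_1+ue^{w\xi_2})-F(u)|\le C\omega(1+|\xi_1|+|\xi_2|). \tag{7}$$

If $w|\xi_2|>1$, this follows from $1\le(1+2M/w)\omega$. Otherwise the dilation affects $F$ only when $|u|\le eM$, and there it moves $u$ by at most $Cw|\xi_2|$. The translation has length $w|\xi_1|$. This proves (7).

Let $G$ be the distribution function that $U$ would have if $\xi\sim\kappa\otimes\kappa$. It is continuous, strictly increasing and independent of $x$. Given the fits, Lemma 2(i) bounds the density of $\xi$ by $2\kappa\otimes\kappa$. Hence (7) gives

$$\|G-F\|_\infty\le C\omega,\qquad \sup_u|P\{U\le u\mid\text{fits}\}-F(u)|\le C\omega. \tag{8}$$

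By Lemma 2(ii), the unconditional density of $\xi$ is $(1+\rho)\,\kappa\otimes\kappa$, where $|\rho|\le\beta/\tau+2^{1-k}$. The function $\rho$ has mean zero under $\kappa\otimes\kappa$, so we may subtract $F(u)$ inside the integral and apply (7):

$$\sup_u|P\{U\le u\}-G(u)|\le b:=C\omega(\beta/\tau+2^{-k}). \tag{9}$$

*Step 2: the groups agree.* Given the fits, the residuals of group $r$ are independent with continuous laws. Let $\bar G_r$ be the average of their conditional distribution functions. Apply Hoeffding's inequality at the $j/N$-quantiles of $\bar G_r$. Except with probability $2Ne^{-2k}$, we get $\|\hat G_r-\bar G_r\|_\infty\le2\nu$, and then (8) gives

$$\|\hat G_r-G\|_\infty\le C_0\omega+2\nu. \tag{10}$$

The exceptional probabilities sum to at most $n2^{-k}$.

Given the fits, $|\xi_1|+|\xi_2|\le8$ with probability at least $1/2$, and in that case $|U-\zeta|\le Cw$. So $\bar G_{k+1}$ gives mass at least $\omega/4$ to some interval of length $Cw$, and at least $c\omega$ to some interval of length $w$. Outside the exceptional event of group $k+1$, it follows that $c\omega-4\nu\le\hat\omega\le C\omega+4\nu$. Choose $A'$ so large that this implies

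$$2(C_0\omega+2\nu)\le\Delta\le C(\omega+\nu). \tag{11}$$

Condition on an outcome of group $k+1$ for which (11) holds. For $1\le r\le k$, replace $\hat G_r$ by $G$ whenever (10) fails. The $\hat G_r$ remain independent and now lie within $\Delta/2$ of $G$. By (9),
$$|E\hat G_r(u)-G(u)|\le b':=b+n2^{-k}.$$

*Step 3: calibration.* Apply Lemma 2(ii) with $\theta^*=G(u)$. The density of $S(u,T)$ is $g_W(\cdot\mid G(u))$, up to a relative error of at most $32b'/W+2^{-k}$. Both densities have total mass one, so we may integrate their difference over the smaller tail:

$$\Big|P\{S(u,T)\le z\}-K\Big(\frac{z-G(u)}W\Big)\Big|\le\Big(\frac{32b'}W+2^{-k}\Big)K\Big(-\frac{|z-G(u)|}W\Big).$$

The test residual $U_0$ is independent of $S$ and $T$. By (9), the distribution function of $G(U_0)$ is within $b$ of the uniform one. The functions $g\mapsto K((z-g)/W)$ and $g\mapsto K(-|z-g|/W)$ have total variation at most 1. Their integrals over $[0,1]$ are $H_W(z)$ and at most $W$, respectively. Therefore
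$$|P\{S(U_0,T)\le z\}-H_W(z)|\le b+\Big(\frac{32b'}W+2^{-k}\Big)(W+b)\le Cb',$$
where we used $b\le CW\le C'$, a consequence of (11). Take $z=H_W^{-1}(\eta)$ and add the exceptional probabilities. This proves the bound on Cal.

*Step 4: accuracy.* Put $u=(y-\tilde\mu(x_0))/\tilde\sigma(x_0)$. The true distribution function at $y$ equals $F(w\xi_1+ue^{w\xi_2})$. By (7) and (8), it is within $C\omega(1+|\xi_1|+|\xi_2|)$ of $G(u)$.

Lemma 2(i) gives, for all $u$ simultaneously,
$$|S(u,T)-G(u)|\le W\,\big|K^{-1}\big(\min(T,1-T)/2\big)\big|.$$
The right side has second moment at most $4W^2$. Also, $H_W$ is within $W$ of the uniform distribution function. With (11), these bounds give $\mathrm{Err}\le C(\omega+\nu)+C\sqrt{n2^{-k}}$. The last term is at most $C\nu$. ∎

### Linear mean and variance functions

The squared residuals of LW-JPS estimate $v$ plus the squared error of the mean fit. To remove this bias, we multiply two residuals instead. Let $I_1,I_2,I_3$ be the parts of a fold and let $\hat\mu^{(j)}$ be the least squares fit on $I_j$. Write $\ell_i(x)=\phi(x)^\top\hat\Sigma_I^{-1}\phi(x_i)/N'$ for the weight of an observation $i$ in a part $I$. Define

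$$\hat\mu=\hat\mu^{(1)},\qquad \hat v(x)=\sum_{i\in I_1}\ell_i(x)\big(Y_i-\hat\mu^{(2)}(x_i)\big)\big(Y_i-\hat\mu^{(3)}(x_i)\big). \tag{12}$$

**Lemma 3** *Let Assumption 1 and Condition 2 hold, with $k\ge2$ and $kp\le N$. Suppose that $\mu$ and $v$ are uniformly within $\delta\le1$ of the span of the features. If $\delta>0$, suppose also that $\sum_{i\in I}|\ell_i(x)|\le L$ for all parts $I$ and objects $x$. Then (12) satisfies Condition 1 with $\beta=C\delta$ and $\tau=C(\sqrt{kp/N}+\delta)$.*

*Proof* By Condition 2, $\|\ell(x)\|_2^2\le2Lp/N'$ on each part. Moreover, the matrices that map the labels of $I_2$ or $I_3$ to fitted values on $I_1$ have operator norm at most 2. For independent, centred, bounded variables $e_i$, Hoeffding's inequality gives

$$\Big\|\sum_ia_ie_i\Big\|_{L^k}\le C\sqrt k\,\|a\|_2. \tag{13}$$

Thus each mean fit has bias $O(\delta)$ and centred $L^k$ norm $O(\tau_0)$, where $\tau_0=\sqrt{kp/N}\le1$.

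Write the errors of $\hat\mu^{(2)}(x_i)$ and $\hat\mu^{(3)}(x_i)$ as $b_i+d_i$ and $b_i'+d_i'$, where $b_i,b_i'$ are the biases. Put $e_i=Y_i-\mu(x_i)-b_i$ and $e_i'=Y_i-\mu(x_i)-b_i'$. Then
$$\hat v(x)=\sum\ell_ie_ie_i'-\sum\ell_ie_i'd_i-\sum\ell_ie_id_i'+\sum\ell_id_id_i'.$$

The first sum has mean $\sum\ell_i(v(x_i)+b_ib_i')=v(x)+O(\delta)$, and centred $L^k$ norm $O(\tau_0)$ by (13). The other three sums have mean zero. For the middle two, condition on $I_1$ and use (13) with the operator bound, which gives $O(\tau_0)$. For the last, condition on $I_3$ in the same way. Minkowski's inequality then bounds its norm by
$$C\sqrt k\,\|\ell(x)\|_2\max_i\|d_i'\|_{L^k}=O(\tau_0^2).\qquad∎$$

**Theorem 2** *Let Assumption 1 and Condition 2 hold, and let $\mu$ and $v$ lie in the span of the features. If $k\ge2\log_2n$ and $k^3p\le cn$, then LW-PPS with (12) and $\tau=C\sqrt{k^3p/n}$ satisfies, for every noise law allowed by Assumption 1,*
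$$\mathrm{Cal}\le Cn2^{-k},\qquad \mathrm{Err}\le C\,\omega_F\Big(\sqrt{k^3p/n}\Big).$$

*Proof* Apply Lemma 3 with $\delta=0$, and then Theorem 1. Here $N\ge cn/k^2$. Since $F$ has bounded support, $\sqrt{k/N}\le C\tau\le C\omega_F(\tau)$. ∎

For $k=\lceil\log^2n\rceil$, the calibration error is smaller than every power of $n$. The system is then consistent for continuous $F$ whenever $p=o(n/\log^6n)$.

### Optimal conditional validity for smooth mean and variance functions

Let $\mathcal P_s$ be the class of models satisfying Assumption 1 with the following properties.

- The training objects are i.i.d. on $[0,1]^d$, independent of the noise, with density between $1/M$ and $M$.
- The functions $\mu$ and $v$ lie in the Hölder ball of smoothness $s>0$ and radius $M$.
- The noise has a density bounded by $M$. This density need not be smooth.

In this subsection, the probabilities in (1) also average over the training objects, while $x_0$ stays fixed. Define
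$$\gamma_n(\varepsilon)=\inf\Big\{\sup_{\mathcal P_s,\,x_0}\mathrm{Cal}\ :\ Q\text{ is an RPS with }\sup_{\mathcal P_s,\,x_0}\mathrm{Err}\le\varepsilon\Big\}.$$

**Theorem 3** *For all large $n$ and $C(\log^3n/n)^{s/(2s+d)}\le\varepsilon\le1/8$,*

$$c\Big(\frac1{n\varepsilon^2}\Big)^{s/d}\le\gamma_n(\varepsilon)\le C\Big(\frac{\log^3n}{n\varepsilon^2}\Big)^{s/d}.$$

*LW-PPS attains the upper bound. The lower bound holds even with a known noise law and $v\equiv1$.*

*Proof* *Upper bound.* Take $k=\lceil(2+s/d)\log_2n\rceil$. Partition $[0,1]^d$ into congruent cubes, and let the features span the piecewise polynomials of degree at most $\lceil s\rceil-1$. Choose the partition so that $p\asymp c_0^2\varepsilon^2N/k$, where $c_0$ is a small constant.

Put $\Sigma=E\phi\phi^\top$. Equivalence of norms on polynomials, together with the bounds on the object density, gives $\phi(x)^\top\Sigma^{-1}\phi(x)\le Cp$ for every $x$. By (4), for small $c_0$, Condition 2 fails with probability at most $2n2^{-k}\le2n^{-1-s/d}$. On that event, output any RPS.

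Otherwise, each part has at most $CN/p$ points in each cube, as we see by applying Condition 2 to the indicator of the cube. The weights at $x$ vanish outside the cube containing $x$, so the Cauchy–Schwarz inequality gives $\sum_i|\ell_i(x)|\le C$. Taylor's theorem gives $\delta\le Cp^{-s/d}$, which is at most $c_0\varepsilon$ in the stated range of $\varepsilon$.

Lemma 3 and Theorem 1 now give $\mathrm{Err}\le Cc_0\varepsilon\le\varepsilon$ and $\mathrm{Cal}\le Cp^{-s/d}$. Finally, $p\asymp n\varepsilon^2/\log^3n$.

*Lower bound.* Use uniform objects, $v\equiv1$, and the noise density $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. Here $b=(1/3-2/\pi^2)^{-1/2}<3$, which gives variance 1. The square root of this density is Lipschitz.

Let $x_0$ be the centre of the cube, and put $a=c_0(n\varepsilon^2)^{-s/d}\le\varepsilon$. Under $P_0$, let $\mu=0$. Under $P_a$, let $\mu$ be a smooth bump of height $\mu(x_0)=a$ and width $Ca^{1/s}$. Both models lie in $\mathcal P_s$. The Hellinger distance $h$ between their training samples satisfies $h^2\le Cna^{2+d/s}$.

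Consider an RPS with $\mathrm{Err}\le\varepsilon$ and $\mathrm{Cal}\le\gamma$ under both models. Put
$$\hat q=\sup\{y:Q(y,T)\le1/2\},\qquad R_u=F(\hat q-u)-\tfrac12\quad(u=0,a).$$
Monotonicity of $Q$ and continuity of $F$ give $|E_uR_u|\le\gamma$ and $E_uR_u^2\le\varepsilon^2$.

We always have $0\le R_0-R_a\le a$. On the event $|R_0|\le1/4$, which has $P_0$-probability at least $3/4$, we also have $R_0-R_a\ge ca$. By the Cauchy–Schwarz inequality,
$$c'a\le E_0(R_0-R_a)\le2\gamma+|E_aR_a-E_0R_a|\le2\gamma+h\sqrt{2(E_aR_a^2+E_0R_a^2)}.$$
The last term is at most $\sqrt{10}\,h\varepsilon\le Cc_0^{d/(2s)}a$. For small $c_0$, it follows that $\gamma\ge c'a/4$. ∎

The choice $\varepsilon=1/\log n$ gives a consistent system with $\mathrm{Cal}\le C(\log^5n/n)^{s/d}$. Conversely, every system with $\mathrm{Err}\le1/8$ throughout $\mathcal P_s$ has worst-case calibration error at least $cn^{-s/d}$. At the other end of the range, nearly minimax accuracy forces a calibration error of order $n^{-s/(2s+d)}$, up to logarithms.

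### Exact conditional coverage by the jackknife

For intervals in a linear model of fixed dimension, the error in Theorem 2 can be removed completely. Fix $\alpha\in(0,1)$. For continuous $F$, choose $q$ with $P\{|\zeta|\le q\}=1-\alpha$, and define the oracle interval
$$\mathcal C^*=\{y:|y-\mu(x_0)|\le q\sqrt{v(x_0)}\}.$$

**Theorem 4** *Fix $p$, $L$ and $M$, and let Condition 2 hold with $k=k_n\to\infty$. There is a randomized interval $\mathcal C$, possibly empty, such that*
$$P\{Y_0\in\mathcal C\}=1-\alpha$$
*for every such $n$, whenever Assumption 1 holds with $\mu$ and $v$ in the span of the features. For each continuous $F$, we also have $P\{Y_0\in\mathcal C\,\triangle\,\mathcal C^*\}\to0$, uniformly over these designs and functions.*

*Proof* All labels lie in $I=[-R/2,R/2]$, where $R=2(M+M^{3/2})$. Write $\mu_0=\mu(x_0)$ and $m_j=E(Y_0-\mu_0)^{2j}$. Fix an integer $J\ge2$.

*Step 1: unbiased estimators of zero.* The estimates (12) are unbiased at every object. They are also bounded by a constant, since $|\ell_i(x)|\le2Lp/N'$.

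A *replicate* uses $3J+1$ distinct folds. These supply independent fits $\hat\mu_1,\dots,\hat\mu_{2J},\hat v_1,\dots,\hat v_J$ and one further observation $(x_*,Y_*)$. Define
$$Z_1(y)=(y-\hat\mu_1(x_0))(y-\hat\mu_2(x_0))-\hat v_1(x_0),$$
and, for $2\le j\le J$,
$$Z_j(y)=\prod_{l\le j}\hat v_l(x_*)\prod_{l\le2j}(y-\hat\mu_l(x_0))-\prod_{l\le j}\hat v_l(x_0)\prod_{l\le2j}(Y_*-\hat\mu_l(x_*)).$$
Independence and Assumption 1 give

$$EZ_j(y)=\Lambda_j\{(y-\mu_0)^{2j}-m_j\}, \tag{14}$$

where $\Lambda_1=1$ and $\Lambda_j=v(x_*)^j$ for $j\ge2$. In particular, $EZ_j(Y_0)=0$.

Let $\mathcal K_0$ be the set of all tuples of polynomials of the form (14), where $\Lambda_1=1$, $\Lambda_j\in[M^{-j},M^j]$, $|\mu_0|\le M$, and $(m_j)$ are the moments of some law on $[0,R^2]$. This set is compact, and these parameters are continuous functions of the tuple.

Choose a compact convex set $\mathcal K$ of tuples that contains $\mathcal K_0$ and all possible values of $Z=(Z_1,\dots,Z_J)$. We can take all first components to be monic quadratics, and $\mathcal K$ to depend only on $J,p,L,M$.

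*Step 2: a continuous rule for combining them.* Let $\mathcal U$ be the set of polynomials $\psi$ of degree at most $2J$ such that, on $I$, we have $0<\psi<1$ and $\psi''<0$ at every zero of $\psi'$. This set is open. Its members have no interior local minimum, so their superlevel sets in $I$ are intervals.

For $a\in\mathbb R$, define
$$P_a(u)=\sum_{r=0}^J\binom Jr\Big(\frac u{R^2}\Big)^r\Big(1-\frac u{R^2}\Big)^{J-r}K\big(\sqrt J(a-r/J)\big)=\sum_{j=0}^J\pi_j(a)u^j.$$
On $[0,R^2]$, we have $0<P_a<1$ and $P_a'<0$. As a function of $a$, it increases strictly from 0 to 1. Hence each $z\in\mathcal K_0$ determines a unique $a$ with $\pi_0(a)+\sum_{j\ge1}\pi_j(a)m_j=1-\alpha$, and this $a$ is continuous in $z$. With $c_j^*(z)=\pi_j(a)/\Lambda_j$,

$$1-\alpha+c^*(z)\cdot z(y)=P_a\big((y-\mu_0)^2\big). \tag{15}$$

Let $c^0=(-\epsilon,0,\dots,0)$. For small $\epsilon>0$, the strictly concave polynomial $1-\alpha+c^0\cdot z$ lies in $\mathcal U$ for every $z\in\mathcal K$. For $z\in\mathcal K_0$, each convex combination of this polynomial with (15) has the form $P((y-\mu_0)^2)$ with $P'<0$, and so also lies in $\mathcal U$.

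Extend $c^*$ continuously to $\mathcal K$. By compactness, all these convex combinations remain in $\mathcal U$ on a neighbourhood of $\mathcal K_0$. Interpolate between $c^*$ and $c^0$ with a continuous cutoff supported in that neighbourhood. This gives a continuous map $c:\mathcal K\to\mathbb R^J$, equal to $c^*$ on $\mathcal K_0$, such that
$$\psi_z:=1-\alpha+c(z)\cdot z\in\mathcal U\quad\text{for all }z\in\mathcal K.$$
The $\psi_z$ form a compact set, which has positive distance from the complement of $\mathcal U$.

*Step 3: leaving one replicate out.* Take $m$ disjoint replicates $Z^{(1)},\dots,Z^{(m)}$. Let $\bar Z$ be their average, and let $\bar Z^{(-r)}$ be the average without replicate $r$. Define
$$\psi=1-\alpha+\frac1m\sum_{r=1}^mc\big(\bar Z^{(-r)}\big)\cdot Z^{(r)},\qquad \mathcal C=\{y\in I:\psi(y)\ge T\}.$$
For every possible sample, $\bar Z^{(-r)}-\bar Z=O(1/m)$. Since $c$ is uniformly continuous, $\psi-\psi_{\bar Z}\to0$ uniformly over samples. There is therefore $m_J$ such that $\psi\in\mathcal U$ for *every* sample when $m\ge m_J$.

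In that case $\mathcal C$ is an interval, and $P\{Y_0\in\mathcal C\}=E\psi(Y_0)$. The vector $c(\bar Z^{(-r)})$ is independent of $(Z^{(r)},Y_0)$, and $EZ^{(r)}(Y_0)=0$. Thus the coverage is exactly $1-\alpha$.

*Step 4: consistency.* By (14), $E\bar Z\in\mathcal K_0$. By Chebyshev's inequality and uniform continuity, we can enlarge $m_J$ so that $E\sup_I|\psi-\psi_{E\bar Z}|\le1/J$ throughout the model. Use the largest $J$ for which the folds supply $m_J$ replicates. If there is none, use $\psi\equiv1-\alpha$, which also has exact coverage. Since $k\to\infty$, we have $J\to\infty$.

Put $V=(Y_0-\mu_0)^2/R^2$, and let $a$ correspond to $E\bar Z$. Given $V$, the value $\psi_{E\bar Z}(Y_0)$ is the probability that $\mathrm{Bin}(J,V)/J+\xi/\sqrt J\le a$, where $\xi\sim\kappa$ is independent. Chebyshev's inequality gives
$$E\big|\psi_{E\bar Z}(Y_0)-1\{V\le a\}\big|\le P\{|V-a|\le J^{-1/4}\}+2J^{-1/2}=:e_J.$$
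For continuous $F$, we have $e_J\to0$ uniformly in $a$ and $v(x_0)$. The events $\{V\le a\}$ and $\{Y_0\in\mathcal C^*\}$ are nested. Their probabilities differ by at most $e_J$, because $E\psi_{E\bar Z}(Y_0)=1-\alpha$. Hence
$$P\{Y_0\in\mathcal C\,\triangle\,\mathcal C^*\}\le1/J+2e_J\to0.\qquad∎$$

## Conclusion

In the bounded location–scale model, conditional calibration can be much more precise than estimation of the conditional distribution. Under the conditions of Theorem 1 and with a bounded noise density, the variance of the regressors costs accuracy, while only their bias costs validity, up to a negligible term. This leads to the optimal trade-off on Hölder classes, up to logarithms, and to almost exact validity in linear models. For intervals in fixed dimension, the jackknife makes the coverage exact.

The results have limitations. They rely on the location–scale structure, known bounds and randomization, and calibration is averaged over the training labels. LW-PPS uses many folds and large constants, and it has not been tested empirically. Theorem 4 gives no rate of convergence. Its proof uses only even central moments, so it leaves open whether a whole predictive distribution can be both consistent and exactly conditionally valid. Whether the logarithmic factor in Theorem 3 is necessary is also open.
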